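# Beyond Heralding: A Noiseless Branch Gives the Qubit Quantum SWITCH Positive Quantum Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum SWITCH of two noisy channels sometimes delivers its input intact, and the control qubit tells the receiver when. The sender is not told, and the erasure channel shows that such events need not give any quantum capacity. We prove that for the SWITCH of two qubit channels they always do. If one outcome of the Hadamard-basis measurement of the control heralds a unitary with probability $\lambda>0$, the unassisted quantum capacity is at least $(\lambda/4)^{15/\lambda^2}$. This covers completely dephasing bit- and phase-flip channels, whose SWITCH has zero coherent information. We place its capacity between $10^{-115}$ and $0.104$, which also corrects a published lower bound of $1/4$. No fixed number of channel uses gives positive coherent information for all the pairs covered. For complete dephasing in two Fourier-conjugate bases of dimension $d$, with the control delivered to the receiver, the capacity is zero for every odd $d$. It is positive for infinitely many even $d$, including $2,6,10$ and $14$.

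**Index Terms.** Quantum capacity, quantum SWITCH, quantum path, heralded communication, superadditivity, symmetric extension.

## I. Introduction

### A. Motivation

A qubit that is completely dephased in the $X$ basis and then in the $Z$ basis retains nothing of its state. Salek, Ebler and Chiribella [1] placed these two channels in a quantum SWITCH [2], which superposes their two orders. They found that the qubit then survives with probability $1/4$, and that a measurement of the control identifies the survivors. Caleffi, Simonov and Cacciapuoti [3] exhibited three classes of Pauli pairs with such a noiseless branch.

With two-way classical communication, a noiseless branch is easy to exploit: the parties keep the entangled pairs that arrived and teleport through them. The quantum capacity allows no such help, so the sender must encode without knowing which uses will succeed. For the erasure channel this restriction is decisive, since its capacity is zero whenever at most half of the qubits arrive [4].

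We therefore ask: *does a noiseless branch of the SWITCH, however rare, allow reliable quantum communication when the sender never learns the herald?* For qubit channels the answer is yes. The reason is that the commutation relations that make one branch noiseless also constrain the other.

### B. Related Work

For bit- and phase-flip channels with equal error probability $p$, an advantage over definite orders was proved in [1] for $p\ge0.62$. At $p=1/2$ the coherent information found there is zero. It is also zero for the SWITCH of two channels that apply $X$, $Y$ or $Z$ uniformly at random [5, App. C], although that SWITCH is noiseless with probability $1/3$.

In [3], positivity is inferred by equating the capacity with the average of the capacities of the two branches. That identity fails for the unassisted capacity (Remark 2). To our knowledge, positivity had not been proved for either example.

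The closest general result is due to Siddhu [6]. It concerns the incomplete erasure channels of [7], which apply either the identity or a noisy channel and tell the receiver which. When the noisy channel is a non-constant zero-capacity qubit channel with two Kraus operators, he shows that the one-use coherent information is positive for every positive probability of the identity. The examples above have three Kraus operators in the noisy branch, and that conclusion fails for them.

Our codes build on three known ideas:

- Smith and Yard [8] turn private information into coherent information by sending a purifying system through an erasure channel. Cubitt et al. [9] make very lossy erasure channels serve this purpose.
- Zhu and Wang [10, Sec. 4] use a single-excitation encoding to obtain a lossy helper of arbitrary dimension, and show that it activates every private channel.
- A difference between the supports seen by the receiver and the environment gives privacy with an erasure helper. This mechanism appears in private-capacity superactivation [11] and in [12, Prop. 4.4]; see also [13].

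Lemmas 1 and 2 are quantitative variants of these ideas. The new steps are a linear-algebraic condition that produces the difference of supports, and the analysis of that condition for the SWITCH, which acts as its own helper.

### C. Outline and Contribution

The contributions are the following:

- For any finite-dimensional channel that can herald a perfect qubit, we give a sufficient condition for positive capacity that depends only on the span of its Kraus operators.
- For any two qubit channels whose SWITCH has a noiseless branch, we prove an explicit positive rate. This determines exactly which pairs of qubit dephasing channels give positive capacity.
- For Pauli pairs with a noiseless branch of probability $\lambda$, we give the exact capacity when $\lambda\ge1/2$. For smaller $\lambda$ we give an upper bound when the other branch is entanglement-breaking, and we show that no fixed block length detects positivity for all pairs.
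- For Fourier-conjugate complete dephasing in dimension $d$, we prove zero capacity for odd $d$ and positive capacity for an infinite set of even $d$.

Sec. II fixes definitions and Sec. III states the criterion. Sec. IV treats qubits, Sec. V treats higher dimensions, and Sec. VI concludes. The propositions are proved in the appendices. Table I lists the notation.

**Table I. Notation.**

| Symbol | Meaning | Section |
|---|---|---|
| $\mathcal N^c$, $\mathcal K(\mathcal N)$ | Complementary channel and Kraus space | II |
| $I_c$, $Q$ | Coherent information and unassisted quantum capacity | II |
| $\mathcal A_t^{(M)}$ | $M$-dimensional erasure channel with success probability $t$ | II |
| $\mathcal S$, $\mathcal N_{\rm QS}$ | SWITCH channel before and after measuring the control | II |
| $\mathcal K_2(\mathcal N)$ | Span of the slices of extension tensors | III |
| $\mathcal U$ | Qubit channel with Kraus operators $X/\sqrt3,Y/\sqrt3,Z/\sqrt3$ | IV |

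## II. Preliminaries

All spaces are finite-dimensional, and $\log$ is in base 2. We write $S$ for von Neumann entropy, $H$ for Shannon entropy, $H_2$ for binary entropy and $\mathcal I$ for the identity channel.

### A. Quantum Capacity

**Definition 1 (Kraus space and complement).** Let $\mathcal N$ be a channel from $A$ to $B$ with Kraus operators $K_j$. Its Kraus space is $\mathcal K(\mathcal N)=\operatorname{span}\{K_j\}$. Its complement $\mathcal N^c$ applies the isometry $\sum_jK_j\otimes|j\rangle_E$ and traces out $B$.

**Definition 2 (Coherent information).** We set $I_c(\rho,\mathcal N)=S(\mathcal N(\rho))-S(\mathcal N^c(\rho))$ and $I_c(\mathcal N)=\max_\rho I_c(\rho,\mathcal N)$.

A flagged mixture $\bigoplus_kp_k\mathcal N_k$ applies $\mathcal N_k$ with probability $p_k$ and reveals $k$ to the receiver. Its complement is $\bigoplus_kp_k\mathcal N_k^c$, so

$$I_c\Big(\rho,\bigoplus_kp_k\mathcal N_k\Big)=\sum_kp_kI_c(\rho,\mathcal N_k).\tag{1}$$

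An example is the erasure channel $\mathcal A_t^{(M)}=t\,\mathcal I\oplus(1-t)\operatorname{Tr}$ on $\mathbb C^M$.

We use three standard facts.

- **(F1)** The quantum capacity is $Q(\mathcal N)=\sup_n I_c(\mathcal N^{\otimes n})/n$. If an encoder and a decoder turn $n$ uses of $\mathcal N$ into a channel $\mathcal G$, then $Q(\mathcal N)\ge Q(\mathcal G)/n$ [14], [15].
- **(F2)** If $\mathcal N$ is degradable, meaning that $\mathcal N^c$ is a post-processing of $\mathcal N$, then $Q(\mathcal N)=I_c(\mathcal N)$ and $I_c(\rho,\mathcal N)$ is concave in $\rho$ [15], [16].
- **(F3)** If the Choi state of $\mathcal N$ has an extension to two output systems that is invariant under their exchange, then $\mathcal N$ is antidegradable and $Q(\mathcal N)=0$ [17].

### B. Classical and Quantum Paths

Let $\mathcal D$ and $\mathcal E$ act on the same system, with Kraus operators $D_i$ and $E_j$. A classical path composes them in a fixed order. Its capacity is at most $\min\{Q(\mathcal D),Q(\mathcal E)\}$, which is the bottleneck inequality.

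The quantum path, always taken with the control prepared in $|+\rangle$, is the channel $\mathcal S$ with Kraus operators

$$\tfrac1{\sqrt2}\big(E_jD_i\otimes|0\rangle+D_iE_j\otimes|1\rangle\big).\tag{2}$$

It does not depend on the choice of Kraus operators [2]. Measuring the control in the basis $|\pm\rangle$ gives the channel $\mathcal N_{\rm QS}=\mathcal B_+\oplus\mathcal B_-$ studied in [3]. The branch $\mathcal B_\pm$ has Kraus operators $(E_jD_i\pm D_iE_j)/2$. Clearly $Q(\mathcal S)\ge Q(\mathcal N_{\rm QS})$, and for Pauli channels the measurement changes nothing.

**Definition 3 (Noiseless branch).** The SWITCH has a noiseless branch of probability $\lambda>0$ if $\mathcal B_+$ or $\mathcal B_-$ equals $\rho\mapsto\lambda U\rho U^\dagger$ for a unitary $U$.

## III. A Criterion for Positive Capacity

**Definition 4 (Heralded qubit).** A channel heralds a qubit if an encoder and a decoder turn one use of it into $\mathcal A^{(2)}_\lambda$ for some $\lambda>0$.

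Fix orthonormal bases $|a\rangle$ of $A$ and $|y\rangle$ of $B$. Identify an operator $F:A\to B$ with the array $(a,y)\mapsto\langle y|F|a\rangle$. Then $\mathcal K(\mathcal N)$ is the support of the Choi state.

**Definition 5 (Extension tensor).** An extension tensor of $\mathcal N$ is an array $\Psi(a,y,y')$ whose slices $\Psi(\cdot,\cdot,y')$ and $\Psi(\cdot,y,\cdot)$ all lie in $\mathcal K(\mathcal N)$. We write $\mathcal K_2(\mathcal N)$ for the span of all slices of all extension tensors.

Exchanging $y$ and $y'$ preserves extension tensors, so slices of either kind suffice to span $\mathcal K_2(\mathcal N)$. This space is the part of the Choi support that two receivers could share.

**Proposition 1.** *If $\mathcal N$ heralds a qubit and $\mathcal K_2(\mathcal N)\ne\mathcal K(\mathcal N)$, then $Q(\mathcal N)>0$.*

*Proof:* See Appendices A and B. ∎

**Corollary 1.** *Let $\mathcal M$ be a channel with input dimension at least 2. Suppose there is no vector $b\neq0$ with $|b\rangle\langle a|\in\mathcal K(\mathcal M)$ for every $a$. Then*

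$$Q\big(\lambda\mathcal I\oplus(1-\lambda)\mathcal M\big)>0\qquad\text{for all }0<\lambda\le1.$$

*In particular, in every dimension $d\ge2$, a SWITCH whose branch $\mathcal B_+$ is noiseless has $Q(\mathcal N_{\rm QS})>0$.*

*Proof:* Assume $\lambda<1$, and let $\Psi$ be an extension tensor. For $y$ in the noiseless output block, $\Psi(a,y,y')=\delta_{ay}b(y')$ for some vector $b$. Hence the slice at such a $y$ is $|b\rangle\langle y|$.

The noiseless block of this slice is a multiple of the identity with rank at most one, so it vanishes. Thus $|b\rangle\langle y|\in\mathcal K(\mathcal M)$ for every $y$, which forces $b=0$. All slices therefore vanish on the noiseless block, and Proposition 1 applies.

For the last claim, the Kraus operators of $\mathcal B_-$ are traceless, whereas $|b\rangle\langle b|$ is not. ∎

**Remark 1.** The excluded case is the one in which the environment of $\mathcal M$ can herald a perfect copy of the whole input for itself. This is what happens in the erasure channel.

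## IV. Qubit Channels

### A. Arbitrary Qubit Channels

For qubits either branch will do, and the rate can be made explicit.

**Proposition 2.** *Let $\mathcal D$ and $\mathcal E$ be qubit channels whose SWITCH has a noiseless branch of probability $\lambda>0$. With $m=\lceil\lambda^{-2}\ln(4/\lambda)\rceil$,*

$$Q(\mathcal N_{\rm QS})\ \ge\ \frac{\lambda^4}{522\,m\,243^m}\ \ge\ \Big(\frac\lambda4\Big)^{15/\lambda^2}.\tag{3}$$

*Proof:* See Appendix C. ∎

The code rests on two signals for a pair of uses: the singlet and the uniform mixture of triplets. With probability $\lambda^2$ the receiver recognizes the singlet with certainty, which the environment never can. Further uses of the SWITCH, acting as an erasure channel, carry the purification of these signals.

### B. Heralded Noiseless Pauli Channels

Write $(p_0,p_X,p_Y,p_Z)$ for the probability vector of a Pauli channel. Table II recalls the three classes of [3], up to relabelling the axes and exchanging the channels.

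**Table II. Pauli pairs with a noiseless branch.**

| Class | Condition | Branch | $\lambda$ |
|---|---|---|---|
| I | $p_Y^{\mathcal D}=p_Y^{\mathcal E}=0$ | $\mathcal B_-$ | $p_X^{\mathcal D}p_Z^{\mathcal E}+p_Z^{\mathcal D}p_X^{\mathcal E}$ |
| II | $p_0^{\mathcal D}=p_0^{\mathcal E}=0$ | $\mathcal B_+$ | $\sum_\alpha p_\alpha^{\mathcal D}p_\alpha^{\mathcal E}$ |
| III | $p_Y^{\mathcal D}=1,\ p_Y^{\mathcal E}=0$ | $\mathcal B_+$ | $p_0^{\mathcal E}$ |

By Proposition 2, every pair in these classes with $\lambda>0$ has positive capacity. This includes the example of [5], where both channels equal

$$\mathcal U(\rho)=\tfrac13(X\rho X+Y\rho Y+Z\rho Z).$$

The method of degradable extensions [18] gives bounds in the other direction.

**Proposition 3.** *Let a Pauli pair have a noiseless branch of probability $0<\lambda<1$. Let the other branch, normalized, be the Pauli channel $\mathcal M$ with probability vector $\mu$.*

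1. *If $\lambda\ge1/2$, then $Q(\mathcal N_{\rm QS})=1-(1-\lambda)H(\mu)$.*
2. *If $\lambda\le1/2$ and $\mathcal M$ is entanglement-breaking, then $Q(\mathcal N_{\rm QS})\le\lambda\,(2-H(\mu))$.*

*Proof:* See Appendix D. ∎

Unboundedly many uses can be needed to detect quantum capacity [9], even within the qubit depolarizing family [19, Thm. 3]. The same holds for the SWITCH, so no calculation at a fixed block length could replace Proposition 2.

**Proposition 4.** *For every $n$ there is a pair in class I with $I_c(\mathcal N_{\rm QS}^{\otimes n})=0$ and $Q(\mathcal N_{\rm QS})>0$.*

*Proof:* See Appendix E. ∎

### C. Bit- and Phase-Flip Channels

Let $\boldsymbol\sigma=(X,Y,Z)$, and let $\mathbf u,\mathbf v$ be real unit vectors. Suppose $\mathcal D$ applies $\mathbf u\cdot\boldsymbol\sigma$ with probability $p$, and $\mathcal E$ applies $\mathbf v\cdot\boldsymbol\sigma$ with probability $q$. Otherwise each acts as the identity.

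**Corollary 2.** *For these dephasing channels, $Q(\mathcal N_{\rm QS})=0$ if and only if $pq\,|\mathbf u\times\mathbf v|=0$ and $1/2\in\{p,q\}$. For a bit-flip and a phase-flip channel, the capacity is thus positive on all of $[0,1]^2$ except at $(0,\frac12)$ and $(\frac12,0)$.*

*Proof:* If $\lambda=pq|\mathbf u\times\mathbf v|^2>0$, then $\mathcal B_-$ is noiseless with probability $\lambda$, and Proposition 2 applies. Otherwise all Kraus operators commute, and the SWITCH is a dephasing channel with flip probability $p+q-2pq$. Its capacity $1-H_2(p+q-2pq)$ vanishes exactly when $p$ or $q$ equals $1/2$. ∎

Hence bit- and phase-flip channels with $pq>0$ violate the bottleneck inequality whenever one of them is completely dephasing.

**Corollary 3.** *For bit- and phase-flip channels with $p=q=1/2$,*

$$10^{-115}<Q(\mathcal N_{\rm QS})\le\tfrac14(2-\log3)<0.104.\tag{4}$$

*Proof:* Here $\lambda=1/4$, so $m=45$ in the first bound of (3). The other branch has $\mu=(\frac13,\frac13,0,\frac13)$. It is entanglement-breaking because no entry exceeds $1/2$, so Proposition 3 applies. ∎

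**Remark 2.** Averaging the capacities of the branches, as in [3, Prop. 1], gives $Q(\mathcal N_{\rm QS})\ge1/4$ at this point, contradicting (4). The average ignores the fact that a single code must serve both branches. The rate $1/4$ remains achievable with two-way classical communication, and Corollary 2 confirms the positivity asserted in [3].

## V. Higher Dimensions

Let $d\ge2$. On $\mathbb C^d$, set $X|a\rangle=|a+1\rangle$ and $Z|a\rangle=\omega^a|a\rangle$, where $a\in\mathbb Z_d$ and $\omega=e^{2\pi i/d}$. Let $\mathcal D$ apply a uniformly random power of $X$, and let $\mathcal E$ apply a uniformly random power of $Z$. Both classical paths are completely depolarizing.

Let $\mathcal S_d$ be the quantum path (2), with the control delivered unmeasured. Its extension tensors are governed by the integer matrix

$$T=\begin{pmatrix}3&-1\\1&0\end{pmatrix}.$$

**Proposition 5.**

1. *If $d$ is odd, then $Q(\mathcal S_d)=0$.*
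2. *If $d=2h$ with $h$ odd, and the order of $T$ modulo $h$ is not divisible by 3, then $Q(\mathcal S_d)>0$.*

*Proof:* See Appendix F. ∎

**Corollary 4.** *$Q(\mathcal S_d)>0$ for $d=6,14,22,26$ and for $d=2\cdot5^k$ with $k\ge0$. Among prime dimensions, the capacity is positive only for $d=2$.*

*Proof:* From $T^2=3T-I$ one finds the orders $4,10,8,5,14$ modulo $3,5,7,11,13$, respectively. The order modulo $5^k$ divides $2\cdot5^k$. ∎

**Remark 3.** A heralded qubit alone does not suffice, even for a SWITCH. Let $\mathcal D$ and $\mathcal E$ completely dephase each of $k$ qubits in the $X$ and $Z$ bases, with one shared control. Preparing and detecting $|0\rangle$ on $k-1$ qubits leaves the one-qubit SWITCH, so this channel heralds a qubit.

The operators $X^s$ and $Z^t$, for $s,t\in\{0,1\}^k$, commute exactly when $X^sZ^t$ is a symmetric matrix. The Choi state is therefore

$$4^{-k}\big(P_{\rm sym}\otimes|+\rangle\langle+|+P_{\rm anti}\otimes|-\rangle\langle-|\big).$$

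For $k\ge2$, the two terms have symmetric extensions given by the totally symmetric and totally antisymmetric projectors on three copies of $\mathbb C^{2^k}$. The capacity is then zero by (F3). For $k=1$ the second projector vanishes, since three qubits cannot be antisymmetrized.

## VI. Conclusions

A noiseless branch of the SWITCH of two qubit channels always gives positive quantum capacity, with no classical assistance. For complete dephasing in Fourier-conjugate bases, positivity depends on the arithmetic of the dimension.

The rates proved here are far too small for practical use, and we do not know whether the gap in (4) is mainly due to the code. Proposition 5 also leaves untreated the multiples of 4, and dimensions such as 18 where its order condition fails.

## Appendix A: Two Coding Lemmas

**Lemma 1.** *Let $M\ge2$, $0<\lambda\le1$ and $L=\lceil2\lambda^{-2}\ln M\rceil$. Then $ML$ uses of $\mathcal A_\lambda^{(2)}$ simulate $\mathcal A_{\lambda/2}^{(M)}$ exactly.*

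*Proof:* Arrange the qubits in $M$ blocks of length $L$. Encode $|k\rangle$ as the uniform superposition of the $L$ strings whose only 1 lies in block $k$.

Fix the set of qubits that arrive. Let $n_k$ of them lie in block $k$, and put $n_*=\min_kn_k$. If $n_*=0$, the receiver declares an erasure. Otherwise let $|w_k\rangle$ be the normalized uniform superposition of the received strings whose only 1 lies in block $k$.

Trace out the lost qubits in the computational basis. One Kraus operator is $\sum_k\sqrt{n_k/L}\,|w_k\rangle\langle k|$, and all the others map into the all-zero string. The receiver applies the contraction $\sum_k\sqrt{n_*/n_k}\,|k\rangle\langle w_k|$ and declares an erasure if this filter fails. The successful operation is $\rho\mapsto(n_*/L)\rho$.

Averaging over the received set gives an erasure channel with success probability $\mathbb E\,n_*/L$. Hoeffding's lemma gives $\mathbb E\,e^{\theta(\lambda L-n_k)}\le e^{\theta^2L/8}$. By Jensen's inequality,

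$$\mathbb E(\lambda L-n_*)\le\min_{\theta>0}\Big(\frac{\ln M}\theta+\frac{\theta L}8\Big)=\sqrt{\frac{L\ln M}2}\le\frac{\lambda L}2.$$

Additional random erasures bring the success probability to exactly $\lambda/2$. ∎

**Lemma 2.** *Let $\mathcal G$ be a channel with input states $\rho_0,\rho_1$ of ranks $k_0,k_1$. Suppose that, for some $0\le\Pi\le I$ and $\gamma\ge1$,*

$$\operatorname{Tr}\Pi\mathcal G(\rho_0)=0,\qquad\operatorname{Tr}\Pi\mathcal G(\rho_1)=r>0,\qquad\mathcal G^c(\rho_1)\le\gamma\,\mathcal G^c(\rho_0).\tag{5}$$

*For $0<t\le1$, put $m=\lceil r^{-1}\ln(2/t)\rceil$ and $M=k_0^m+k_1^m$. Then*

$$I_c\big(\mathcal G^{\otimes m}\otimes\mathcal A_t^{(M)}\big)\ge\frac{t^2}{8e\,\gamma^{2m}}.$$

*Proof:* Choose purifications $|\phi_x\rangle$ of $\rho_x^{\otimes m}$ that occupy orthogonal subspaces of an $M$-dimensional system $F$. Prepare

$$\sqrt{1-\epsilon}\,|0\rangle_R|\phi_0\rangle+\sqrt\epsilon\,|1\rangle_R|\phi_1\rangle,$$

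keep $R$ as the reference, and send $F$ through the erasure channel. Let $B$ and $E$ be the output and environment of $\mathcal G^{\otimes m}$. The state on $RBEF$ is pure, so by (1) the coherent information is

$$t\,[S(BF)-S(RBF)]-(1-t)S(R|B)=t\,S(R|E)-(1-t)\,S(R|B).\tag{6}$$

On the right, $F$ is traced out. There $R$ is a classical bit that equals 1 with probability $\epsilon$.

*The receiver.* Test $\Pi$ on each of the $m$ outputs. Any click implies $R=1$. The probability that $R=1$ and there is no click is $v=\epsilon(1-r)^m\le\epsilon t/2$. Data processing gives

$$S(R|B)\le(1-\epsilon)\log\Big(1+\frac v{1-\epsilon}\Big)+v\log\frac{1-\epsilon+v}v\le v\log\frac ev\le\frac{\epsilon t}2\log\frac{2e}{\epsilon t},$$

where the last step uses that $v\log(e/v)$ increases on $[0,1]$.

*The environment.* Put $\tau_x=\mathcal G^c(\rho_x)^{\otimes m}$ and $\tau=(1-\epsilon)\tau_0+\epsilon\tau_1$. Then $\tau_0\le\tau/(1-\epsilon)$ and $\tau_1\le\gamma^m\tau$. An inequality $\tau_x\le c\tau$ bounds the relative entropy $S(\tau_x\|\tau)$ by $\log c$. Hence

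$$S(R|E)=H_2(\epsilon)-(1-\epsilon)S(\tau_0\|\tau)-\epsilon S(\tau_1\|\tau)\ge\epsilon\log\frac1{\epsilon\gamma^m}.$$

Therefore (6) is at least

$$\frac{t\epsilon}2\log\frac t{2e\,\epsilon\,\gamma^{2m}}.$$

The choice $\epsilon=t/(4e\gamma^{2m})$ gives the claim. ∎

## Appendix B: Proof of Proposition 1

Write $\mathcal K=\mathcal K(\mathcal N)$ and $\mathcal K_2=\mathcal K_2(\mathcal N)$, and let $W$ be a copy of $B$. For $F:A\to B$, define a linear functional on $A\otimes W$ by

$$\ell_F(\xi)=\sum_{a,w}\langle w|F|a\rangle\,\xi(a,w).$$

The map $F\mapsto\ell_F$ is an isomorphism onto the dual of $A\otimes W$.

Let $\mathbf H$ be the common kernel of the $\ell_F$ with $F\in\mathcal K$. It is nonzero, since otherwise $\mathcal K$ would contain every operator and would equal $\mathcal K_2$. As $\mathcal K_2\subsetneq\mathcal K$, there is a unit vector $\xi_1\notin\mathbf H$ with $\ell_F(\xi_1)=0$ for all $F\in\mathcal K_2$. Let $\rho_0$ be maximally mixed on $\mathbf H$, and let $\rho_1=|\xi_1\rangle\langle\xi_1|$.

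*The receiver.* For $|\Omega\rangle=\sum_y|y\rangle_B|y\rangle_W$ we have $\langle\Omega|(K_j\otimes I)|\xi\rangle=\ell_{K_j}(\xi)$. So the projector onto $\Omega$ has probability zero on $(\mathcal N\otimes\mathcal I)(\rho_0)$ and positive probability on $(\mathcal N\otimes\mathcal I)(\rho_1)$.

*The environment.* The support of $(\mathcal N^c\otimes\mathcal I)(\rho)$ is spanned by the vectors

$$\xi^{(y)}(j,w)=\sum_a\langle y|K_j|a\rangle\,\xi(a,w),$$

with $y$ arbitrary and $\xi\in\operatorname{supp}\rho$. Let $z$ be a linear functional, with coefficients $z(j,w)$, that vanishes on this support for $\rho=\rho_0$. Put

$$\Psi(a,y,w)=\sum_j\langle y|K_j|a\rangle\,z(j,w),\qquad\text{so that}\qquad z(\xi^{(y)})=\ell_{\Psi(\cdot,y,\cdot)}(\xi).$$

Each slice at fixed $w$ lies in $\mathcal K$ by construction. Each slice at fixed $y$ lies in $\mathcal K$ because its functional vanishes on $\mathbf H$. Thus $\Psi$ is an extension tensor, its slices lie in $\mathcal K_2$, and $z(\xi_1^{(y)})=0$ for all $y$.

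The environment's support for $\rho_1$ is therefore contained in its support for $\rho_0$. For some finite $\gamma\ge1$,

$$(\mathcal N^c\otimes\mathcal I)(\rho_1)\le\gamma\,(\mathcal N^c\otimes\mathcal I)(\rho_0).\tag{7}$$

*The code.* Suppose $\mathcal N$ heralds a qubit with probability $\lambda$, and set $\mathcal G=\mathcal N\otimes\mathcal A_{\lambda/2}^{(\dim W)}$. The receiver tests for $\Omega$ whenever $W$ arrives. Inequality (7) is preserved by any channel on $W$, so $\mathcal G$ satisfies (5).

By Lemma 2, some $\mathcal G^{\otimes m}\otimes\mathcal A_{\lambda/2}^{(M)}$ has positive coherent information. By Lemma 1, finitely many uses of $\mathcal N$ simulate that channel. Fact (F1) completes the proof. ∎

## Appendix C: Proof of Proposition 2

The case $\lambda=1$ is immediate, so assume $\lambda<1$.

*Step 1: normal form.* We claim that unitary corrections at the receiver bring $\mathcal N_{\rm QS}$ to the form $\mathcal N=\lambda\mathcal I\oplus(1-\lambda)\mathcal M$, where $\mathcal M$ has traceless Kraus operators. If $\mathcal B_+$ is noiseless, this holds because commutators are traceless.

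Suppose $\mathcal B_-$ is noiseless. Write $D_i=\alpha_iI+\mathbf u_i\cdot\boldsymbol\sigma$ and $E_j=\beta_jI+\mathbf v_j\cdot\boldsymbol\sigma$, with complex vectors and bilinear dot and cross products. Then

$$D_iE_j-E_jD_i=2\mathrm i\,(\mathbf u_i\times\mathbf v_j)\cdot\boldsymbol\sigma.$$

The heralded unitary is traceless, so up to a phase it is $\mathbf n\cdot\boldsymbol\sigma$ for a real unit vector $\mathbf n$. Every $\mathbf u_i\times\mathbf v_j$ is a multiple of $\mathbf n$, and we may assume $\mathbf u_1\times\mathbf v_1\ne0$. Hence $\mathbf n\cdot\mathbf u_1=\mathbf n\cdot\mathbf v_1=0$.

For any $i$, either $\mathbf u_i\times\mathbf v_1$ is a nonzero multiple of $\mathbf n$, or $\mathbf u_i$ is a multiple of $\mathbf v_1$. In both cases $\mathbf n\cdot\mathbf u_i=0$. Likewise $\mathbf n\cdot\mathbf v_j=0$ for all $j$.

The traceless part of $D_iE_j+E_jD_i$ is $2(\alpha_i\mathbf v_j+\beta_j\mathbf u_i)\cdot\boldsymbol\sigma$. So the correction $\mathbf n\cdot\boldsymbol\sigma$ makes every Kraus operator of $\mathcal B_+$ traceless, and it turns $\mathcal B_-$ into $\lambda\mathcal I$.

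*Step 2: the signals.* Take $\mathcal G=\mathcal N^{\otimes2}$. Let $\rho_1$ be the singlet and let $\rho_0=(I-\rho_1)/3$. Let $\Pi$ test that both uses were noiseless and that the output is the singlet. The first two conditions in (5) hold with $r=\lambda^2$.

We next prove (7) with $\gamma=9$. On the noiseless block both inputs give $\lambda I/2$. On the other block, the Kraus operators of $\mathcal M$ are linear combinations of $X,Y,Z$. Hence $\mathcal M^c(\cdot)=G\,\mathcal U^c(\cdot)\,G^\dagger$ for some matrix $G$, and it suffices to compare the states $\eta_x=(\mathcal U^c\otimes\mathcal I)(\rho_x)$.

Since $\mathcal U^c(I)=\frac23I$, we have $3\eta_0+\eta_1=\frac23I$. The state $\eta_1$ is purified by the output qubit of $\mathcal U$, which is maximally mixed, so $\eta_1\le I/2$. Thus

$$9\eta_0-\eta_1=2I-4\eta_1\ge0.$$

Applying $\mathcal N^c$ to the second qubit gives the last condition in (5) with $\gamma=9$.

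*Step 3: the rate.* Apply Lemma 2 with $t=\lambda/2$. Its $m$ is the one in the statement, $M=3^m+1$, and the coherent information is at least $\lambda^2/(32e\,81^m)$.

In Lemma 1 we have $L\le2\lambda^{-2}m\ln4+1\le4m/\lambda^2$. The total number of uses is therefore at most

$$2m+\tfrac43\,3^m\cdot\frac{4m}{\lambda^2}\le\frac{6m\,3^m}{\lambda^2}.$$

Since $192e<522$, fact (F1) gives the first inequality in (3).

For the second, put $u=\lambda^{-2}\ln(4/\lambda)\ge\ln4$. Then

$$m\le u+1\le e^u,\qquad 243^m\le243\,e^{5.5u},\qquad\lambda^4\ge256\,e^{-4u},\qquad\frac{522\cdot243}{256}<512\le e^{4.5u}.$$

The rate is thus at least $e^{-15u}=(\lambda/4)^{15/\lambda^2}$. ∎

## Appendix D: Proof of Proposition 3

After a unitary correction, the channel is $\mathcal N_\lambda=\lambda\mathcal I\oplus(1-\lambda)\mathcal M$. Its complement is $\lambda\operatorname{Tr}\oplus(1-\lambda)\mathcal M^c$.

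Let $\lambda\ge1/2$. On the noiseless outcome, the receiver applies $\mathcal M^c$ with probability $(1-\lambda)/\lambda$. In every other case the receiver discards the qubit. This reproduces the complement, so $\mathcal N_\lambda$ is degradable (compare [7]).

The function $I_c(\rho,\mathcal N_\lambda)$ is concave and invariant under Pauli conjugation, so it is maximal at $I/2$. By (1) its value there is $\lambda+(1-\lambda)(1-H(\mu))$, which proves part 1.

Now let $\lambda\le1/2$ and let $\mathcal M$ be entanglement-breaking. Then $\mathcal M$ is a post-processing of a rank-one measurement

$$\mathcal R(\rho)=\sum_k\langle v_k|\rho|v_k\rangle\,|k\rangle\langle k|,$$

and $\mathcal R^c=\mathcal R$. The channel $2\lambda\,\mathcal N_{1/2}\oplus(1-2\lambda)\mathcal R$ is degradable and can be post-processed into $\mathcal N_\lambda$. By (1) and (F2), its capacity is $2\lambda(1-H(\mu)/2)$, which proves part 2. ∎

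## Appendix E: Proof of Proposition 4

Take the probability vectors $(1-2x,x,0,x)$ and $(1-2y,y,0,y)$, with $y>0$ small and $x=(1-3y)/(3-10y)$. This choice makes $I$, $X$ and $Z$ equally likely in $\mathcal B_+$. After the correction $Y$, the SWITCH is $\lambda\mathcal I\oplus(1-\lambda)\mathcal U$ with $\lambda=2xy$. Its capacity is positive by Proposition 2.

We will show that, for some $c_n>0$ and all $n$-qubit states $\rho$,

$$I_c(\rho,\mathcal U^{\otimes n})\le-c_nS(\rho).\tag{8}$$

Every other pattern of flags has coherent information at most $S(\rho)$. So (1) gives

$$I_c(\rho,\mathcal N_{\rm QS}^{\otimes n})\le\big[1-(1+c_n)(1-\lambda)^n\big]S(\rho).$$

This is nonpositive for small $y$, and pure inputs attain zero. It remains to prove (8).

*Reduction to the environment.* Let $\chi_B$ and $\chi_E$ be the Holevo quantities of an eigen-ensemble of $\rho$ after $\mathcal U^{\otimes n}$ and after its complement. Pure inputs give equal output and environment entropies, so $I_c(\rho,\mathcal U^{\otimes n})=\chi_B-\chi_E$.

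Let $\mathcal P_\kappa$ multiply the Bloch vector by $\kappa$, so that $\mathcal U=\mathcal P_{-1/3}$. The outputs of $\mathcal U^{\otimes n}$ and $\mathcal P_{1/3}^{\otimes n}$ differ by a transposition and a unitary, so they have equal entropies.

A complement of $\mathcal U$ is the optimal cloner $\mathcal C(\rho)=\frac23P_{\rm sym}(\rho\otimes I)P_{\rm sym}$, whose one-qubit marginal is $\mathcal P_{2/3}$ [20]. Moreover $\mathcal P_{1/3}=\mathcal P_{1/2}\circ\mathcal P_{2/3}$, and $\mathcal P_{1/2}^{\otimes n}$ replaces its whole input by a constant state with probability $2^{-n}$. Convexity and data processing give $\chi_B\le(1-2^{-n})\chi_E$. Hence

$$I_c(\rho,\mathcal U^{\otimes n})\le-2^{-n}\chi_E.\tag{9}$$

*A test for the environment.* Identify $n$-qubit vectors with the space $V$ of polynomials of degree at most one in each of $n$ variables. Then $P_{\rm sym}^{\otimes n}$ acts as multiplication of polynomials, and $\mathcal C^{\otimes n}(|\psi\rangle\langle\psi|)$ has support $\psi V$, of dimension $2^n$.

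If $\varphi V\subseteq\psi V$, multiplication by $\varphi/\psi$ is a linear operator on $V$. It has an eigenvector, which forces $\varphi$ to be a multiple of $\psi$. Thus, for orthogonal unit vectors $\psi$ and $\varphi$, the projector onto $(\psi V)^\perp$ clicks with positive probability on input $\varphi$.

That probability is continuous in $(\psi,\varphi)$, because $\dim\psi V$ is constant. By compactness it is at least some $\delta_n>0$.

Let $\psi$ be an eigenvector in the ensemble with the largest eigenvalue $1-\epsilon$. We may assume $\epsilon>0$, and we have $\epsilon\le1-2^{-n}$. The test clicks with probability at least $\delta_n\epsilon$, and a click rules out $\psi$. So $\chi_E\ge\delta_n\epsilon\log(1/\epsilon)$.

On the other hand, $\log(1/\epsilon)\ge2^{-n}$ gives

$$S(\rho)\le H_2(\epsilon)+n\epsilon\le\big(1+2^n(n+2)\big)\,\epsilon\log(1/\epsilon).$$

Together with (9), these two bounds prove (8). ∎

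## Appendix F: Proof of Proposition 5

*The Kraus space.* Use the Kraus operators $X^s/\sqrt d$ for $\mathcal D$ and $|u\rangle\langle u|$ for $\mathcal E$. By (2), $\mathcal S_d$ has Kraus operators

$$K_{s,u}=\tfrac1{\sqrt{2d}}\big(|u,0\rangle\langle u-s|+|u+s,1\rangle\langle u|\big),\qquad s,u\in\mathbb Z_d.\tag{10}$$

They are orthogonal and have equal norms. So the Choi state is proportional to the projector onto $\mathcal K=\mathcal K(\mathcal S_d)$.

For an operator $F$, write $F_c(a,s)=\langle a+s,c|F|a\rangle$. Then $F\in\mathcal K$ if and only if $F_1(a,s)=F_0(a-s,s)$. The map $F\mapsto F_0$ takes $\mathcal K$ onto all functions on $\mathbb Z_d^2$, and it halves inner products.

*The extension tensors.* Write $\Psi(a,(y,c),(y',c'))=\Psi_{cc'}(\kappa;s,s')$, where

$$s=y-a,\qquad s'=y'-a,\qquad\kappa=a+s+s'.$$

The two slice conditions become

$$\Psi_{1c'}(\kappa;s,s')=\Psi_{0c'}(\kappa;s,s+s'),\qquad\Psi_{c1}(\kappa;s,s')=\Psi_{c0}(\kappa;s+s',s').$$

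They determine $\Psi$ from the functions $f_\kappa=\Psi_{00}(\kappa;\cdot,\cdot)$. They are consistent exactly when the two resulting expressions for $\Psi_{11}$ agree:

$$f_\kappa(2s+s',s+s')=f_\kappa(s+s',s+2s').$$

The left argument is $T$ applied to the right one, and the right argument ranges over $\mathbb Z_d^2$. Thus extension tensors correspond exactly to families of $T$-invariant functions $f_\kappa$ on $\mathbb Z_d^2$. The slice at $(y',c')$ has

$$F_0(a,s)=f_{s+y'}(s+c's',\,s'),\qquad s'=y'-a.\tag{11}$$

*Part 1.* The form $s^2-3ss'+s'^2$ is $T$-invariant and symmetric. For each $k\in\mathbb Z_d$, let $\Psi^k$ be the extension tensor with

$$f_\kappa(s,s')=\delta_{\kappa k}\,\omega^{s^2-3ss'+s'^2}.$$

It is invariant under exchanging the two outputs.

By (11), its slice at $(y',c')$ is supported on $s=k-y'$. As a function of $a$, and up to a constant phase, it equals

$$\omega^{a^2+(3s-2y')a}\quad\text{if }c'=0,\qquad\qquad\omega^{-a^2+(s+2y')a}\quad\text{if }c'=1.$$

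Since $d$ is odd, for fixed $s$ and $c'$ these functions are orthogonal for distinct $y'$. So, for each $c'$, the $d^2$ slices indexed by $(k,y')$ form an orthogonal basis of $\mathcal K$ with equal norms.

Tracing the second output out of $\sum_k|\Psi^k\rangle\langle\Psi^k|$ therefore gives a multiple of the projector onto $\mathcal K$. After normalization, this operator is a symmetric extension of the Choi state, and (F3) gives $Q(\mathcal S_d)=0$.

*Part 2.* Encode a qubit in $\operatorname{span}\{|0\rangle,|h\rangle\}$. Let the receiver project the target onto the same subspace and the control onto $|-\rangle$. Only $K_{h,0}$ and $K_{h,h}$ survive, and they become

$$\pm\tfrac1{2\sqrt d}\big(|0\rangle\langle h|-|h\rangle\langle0|\big).$$

So $\mathcal S_d$ heralds a qubit with probability $1/(2d)$.

Modulo 2, $T$ cycles the three nonzero vectors. Let $r$ be its order modulo $h$. Since $3\nmid r$, the matrix $T^r$ still cycles those three vectors, and it is the identity modulo $h$. By the Chinese remainder theorem, a $T$-invariant function takes equal values at any two vectors that agree modulo $h$ and are both nonzero modulo 2.

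Set $s=1$ in (11). The vector $(1+c's',s')$ is never zero modulo 2, and replacing $a$ by $a+h$ leaves it unchanged modulo $h$. Every slice, and hence every element of $\mathcal K_2(\mathcal S_d)$, therefore satisfies

$$F_0(a,1)=F_0(a+h,1)\qquad\text{for all }a.$$

The operator $K_{1,0}$ in (10) violates this equation. Thus $\mathcal K_2(\mathcal S_d)\ne\mathcal K$, and Proposition 1 gives $Q(\mathcal S_d)>0$. ∎
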